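\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\Geom}{\mathrm{Geom}}
\newcommand{\Xc}{\mathcal{X}}

\begin{document}

\begin{center}
{\Large\bf The FMMR perfect sampling algorithm for move-to-front:\\[2pt]
A short proof of the speedup}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{2ex}
\begin{center}
{\sl ABSTRACT}
\end{center}

\begin{small}
Dobrow and Fill found the running-time distribution of the FMMR perfect
sampling algorithm for the move-to-front chain from every initial list.
They showed that it decreases stochastically in the Bruhat order, and they
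computed its growth from the best initial list for five families of request
weights. We give short, self-contained proofs of these results. The main
observation is that repeating a request does not change the composite update
map. It follows that the number of distinct records seen by the algorithm is
a pure birth chain with explicit holding probabilities. The argument needs
neither coupling from the past nor a formula for the stationary distribution.
We also show that the running time from the best list is concentrated about
its mean, uniformly over all weights.

\medskip\noindent
{\em AMS subject classifications.\/} Primary 60J10; secondary 65C05, 68P10.

\medskip\noindent
\end{small}

\section{Introduction and summary}

A perfect sampling algorithm uses the transitions of a Markov chain to return
a state whose law is exactly the stationary distribution~$\pi$. Two basic
algorithms of this kind are coupling from the past (CFTP), due to Propp and
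Wilson~\cite{PW}, and the interruptible algorithm of Fill~\cite{F1}, as
extended by Fill, Machida, Murdoch, and Rosenthal (FMMR)~\cite{FMMR}. The
second allows the user to choose an initial state.

Dobrow and Fill~\cite{DF} showed how much this choice can matter for the
move-to-front (MTF) chain on lists of $n$ records. Their main theorem
\cite[Theorem~3.1]{DF} expresses the running time from any list as a sum of
independent geometric variables, compares these sums in the Bruhat order, and
identifies the best and worst lists. For geometric request weights, the best
list needs about $n$ steps and the worst needs exponentially many.

Their proof passes through CFTP. An analysis of rejection sampling identifies
the running time of FMMR started at~$z$ with that of CFTP conditioned to
output~$z$ \cite[Theorem~2.3]{DF}. That conditional law is then quoted from
Fill's earlier case study \cite[Lemma~3.7]{F2}. (It is the law of a coupon
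collector's waiting time given the order in which the coupons first appear;
see also \cite[Appendix~A]{ABSTZ}.) We know of no other proof for a general
initial list.

We replace both steps by one cancellation. FMMR produces a sequence of
requests, going backward in time. Because a repeated request leaves the
composite update map unchanged, \emph{a record already requested is requested
next with probability equal to its weight}, whatever the history of requests.
The geometric waiting times can be read off from this statement. No second
algorithm is analyzed, no acceptance probability is computed, and the values
of~$\pi$ are never needed.

The ingredients have precedents. Formula~\eqref{path} below is the discrete
form of the description of FMMR as a conditioned stationary chain
\cite[Sections~2 and~6.2]{FMMR}. The use of the set of requested records to
detect coalescence appears in \cite[Example~5.2(a)]{FMMR}, where it is credited
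to~\cite{F2}. The redundancy of repeats is the deletion property of left
regular bands; see Brown~\cite{Brown}. For equal weights our birth chain is
the one in the analysis of the top-to-random shuffle by Aldous and
Diaconis~\cite{AD}. Our account of~\cite{F2} relies on those in~\cite{DF}
and~\cite{FMMR}.

Section~\ref{S:ps} defines the algorithms and proves the cancellation lemma.
Section~\ref{S:mtf} proves the main theorem. Section~\ref{S:speed} recovers all
the growth rates of \cite[Theorem~4.3]{DF}; one inequality and one telescoping
sum replace the case-by-case integral estimates used there.
Section~\ref{S:set} records a by-product.

\section{Perfect sampling}\label{S:ps}

Consider finitely many maps $\phi_i$ from a finite set~$\Xc$ to itself, with
positive weights $w_i$ summing to~$1$. Applying $\phi_i$ with
probability~$w_i$ defines a Markov chain with transition matrix~$K$. Assume
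that $K$ is irreducible, so that it has a unique stationary
distribution~$\pi$, which is positive. For a word $u=(u_1,\dots,u_t)$ put
\[
\phi_u:=\phi_{u_1}\circ\cdots\circ\phi_{u_t},
\qquad w(u):=w_{u_1}\cdots w_{u_t},
\]
and write $ui$ for $u$ followed by the letter~$i$. Thus a word lists updates
from the most recent to the earliest.

\subsection{CFTP}

CFTP extends a word~$u$ by independent letters with law $(w_i)$ until $\phi_u$
is constant, and returns the constant value. Its running time is the length
of~$u$. We mention it only for comparison.

\subsection{FMMR}

FMMR starts from a chosen state $X_0=z$. At step $t\ge1$ it draws $X_{-t}$ from
$\widetilde K(X_{-t+1},\cdot)$, where
\[
\widetilde K(x',x):=\pi(x)K(x,x')/\pi(x')
\]
is the time-reversal of~$K$. It then \emph{imputes} a letter, drawn from
$(w_i)$ conditioned on $\phi_i(X_{-t})=X_{-t+1}$. Let $V_t$ be the word formed by
the first $t$ imputed letters, so that $\phi_{V_t}(X_{-t})=z$. The
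\emph{running time} is
\[
T_z:=\inf\{t\ge0:\ \phi_{V_t}\text{ is constant}\},
\]
and the output is $X_{-T_z}$. We let the process continue beyond~$T_z$, and we
write $P_z$ for its law.

\begin{lemma}\label{L:repeat}
For every word~$u$ of length~$t$ and every state~$x$,
\begin{equation}\label{path}
P_z(V_t=u,\ X_{-t}=x)=w(u)\,\frac{\pi(x)}{\pi(z)}\,\one\{\phi_u(x)=z\}.
\end{equation}
Consequently,
\begin{equation}\label{repeat}
P_z(V_{t+1}=ui)=w_i\,P_z(V_t=u)\qquad\text{whenever }\phi_{ui}=\phi_u.
\end{equation}
\end{lemma}

\begin{proof}
If $\phi_i(x)=x'$, a step from~$x'$ produces the state~$x$ and the letter~$i$
with probability
\[
\widetilde K(x',x)\,\frac{w_i}{K(x,x')}=w_i\,\frac{\pi(x)}{\pi(x')}.
\]
Otherwise the probability is~$0$. The values of $V_t$ and $X_{-t}$ determine all
the intermediate states, and the product of the $t$ step probabilities
telescopes to~\eqref{path}. If $\phi_{ui}=\phi_u$, replacing $u$ by $ui$
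multiplies the right side of~\eqref{path} by~$w_i$. Summing over~$x$
gives~\eqref{repeat}.
\end{proof}

\section{Move-to-front}\label{S:mtf}

Now let $\Xc$ be the set of orderings $z=(z_1,\dots,z_n)$ of the records
$1,\dots,n$, where $n\ge2$, and let $\phi_i$ move record~$i$ to the front of the
list. The chain is irreducible, since requesting $z_n,\dots,z_1$ in turn leads
to~$z$. Label the records so that $w_1\ge\cdots\ge w_n>0$. Following~\cite{DF},
write
\[
w_r^+:=w_1+\cdots+w_r,\qquad y_r^+:=w_{z_1}+\cdots+w_{z_r}
\qquad(0\le r\le n).
\]

In the \emph{Bruhat order}, $z\le z'$ means that $z'$ can be reached from~$z$ by
repeatedly exchanging two records, not necessarily adjacent, of which the one
with the smaller label stands first. Put $\id:=(1,\dots,n)$ and
$\rev:=(n,\dots,1)$. Let $\Geom(p)$ be the law on $\{1,2,\dots\}$ that gives
probability $(1-p)^k$ to the values exceeding~$k$, and let $\oplus$ denote
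convolution.

\begin{theorem}[{Dobrow and Fill \cite[Theorem~3.1]{DF}}]\label{T:main}
\ \par
{\rm (a)} For every initial list~$z$,
\[
T_z\sim\bigoplus_{r=0}^{n-2}\Geom(1-y_r^+).
\]

{\rm (b)} If $z\le z'$ in the Bruhat order, then $T_{z'}$ is stochastically no
larger than~$T_z$.

{\rm (c)} The running time is stochastically smallest for $z=\rev$ and largest
for $z=\id$, and
\[
T_{\rev}\sim\bigoplus_{r=2}^{n}\Geom(w_r^+),\qquad
T_{\id}\sim\bigoplus_{r=0}^{n-2}\Geom(1-w_r^+).
\]
\end{theorem}

\begin{proof}
(a) The list $\phi_u(x)$ consists of the distinct letters of~$u$, in order of
first occurrence, followed by the other records in the order they have in~$x$.
Hence:
\begin{itemize}
\item[(i)] $\phi_u$ is constant if and only if $u$ has at least $n-1$ distinct
letters;
\item[(ii)] if $\phi_u(x)=z$ and $u$ has exactly $r$ distinct letters, they are
$z_1,\dots,z_r$;
\item[(iii)] if $i$ occurs in~$u$, then $\phi_{ui}=\phi_u$.
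\end{itemize}

Let $R_t$ be the number of distinct letters in~$V_t$. Condition on~$V_t$, and
suppose that $R_t=r$. By~(ii), the letters seen so far are $z_1,\dots,z_r$.
By~(iii) and~\eqref{repeat}, the next letter is one of these with probability
$w_{z_1}+\cdots+w_{z_r}=y_r^+$.

Since $V_t$ determines $R_0,\dots,R_t$, the process $(R_t)$ is a Markov chain. It
starts at~$0$, stays at~$r$ with probability~$y_r^+$, and otherwise moves to
$r+1$. By~(i), $T_z$ is the time at which it reaches $n-1$. This is the sum of
its holding times at $r=0,\dots,n-2$, which are independent with laws
$\Geom(1-y_r^+)$.

(b) As suggested in~\cite{DF}, consider a single exchange of $z_a$ and~$z_b$,
with $a<b$ and $z_a<z_b$. It lowers $y_r^+$ by $w_{z_a}-w_{z_b}\ge0$ for
$a\le r<b$ and leaves the other partial sums unchanged. So each of the
independent summands in~(a) becomes stochastically no larger, and hence so
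does their sum.

(c) Each $y_r^+$ lies between the sum of the $r$ smallest weights, attained by
$\rev$, and the sum of the $r$ largest, attained by $\id$. For $z=\rev$ we have
$1-y_r^+=w_{n-r}^+$. Now apply~(a).
\end{proof}

\begin{remark}
Hendricks's formula~\cite{Hen} for~$\pi$ is a consequence of the proof. The event
$\{T_z=n-1\}$ is the event $\{V_{n-1}=(z_1,\dots,z_{n-1})\}$. Computing its
probability once from~(a) and once from~\eqref{path} gives
$\pi(z)=\prod_{r=1}^{n-1}w_{z_r}/(1-y_{r-1}^+)$.
\end{remark}

\section{The speedup for MTF}\label{S:speed}

\subsection{Arbitrary weights}

Write $T:=T_{\rev}$ and $H_n:=\sum_{r=1}^n1/r$. By Theorem~\ref{T:main} and the
bound $w_r^+\le rw_1$,
\begin{equation}\label{mean}
\mu:=\EE[T]=\sum_{r=2}^n\frac1{w_r^+}\ \ge\ \frac{H_n-1}{w_1}.
\end{equation}
Dobrow and Fill use Chebyshev's inequality to show that $T$ is close to~$\mu$ in
each of their examples. Combined with~\eqref{mean}, their variance estimate
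covers all weights at once.

\begin{theorem}\label{T:conc}
For all weights $w_1\ge\cdots\ge w_n>0$ and every $\varepsilon>0$,
\[
P\bigl(|T/\mu-1|\ge\varepsilon\bigr)\le\frac1{\varepsilon^2(H_n-1)}.
\]
\end{theorem}

\begin{proof}
We have $\Var[T]\le\sum_{r=2}^n(w_r^+)^{-2}\le\mu/w_1\le\mu^2/(H_n-1)$. Apply
Chebyshev's inequality.
\end{proof}

\subsection{The standard families of weights}

\begin{theorem}[{Dobrow and Fill \cite[Theorem~4.3]{DF}}]\label{T:rates}
For each family in Table~{\rm 1}, with its parameter fixed, $T/k_n\to1$ in
probability as $n\to\infty$.
\end{theorem}

\begin{center}
{\small Table 1. Running time of FMMR started from $\rev$.}\\[1ex]
\begin{tabular}{||l|l|l||}\hline
Family & Weights & $k_n$\\ \hline
(a) Uniform & $w_i=1/n$ & $n\ln n$\\
(b) Zipf & $w_i\propto i^{-1}$ & $n$\\
(c) Generalized Zipf & $w_i\propto i^{-\alpha}$,\ \ $0<\alpha<1$ & $n/\alpha$\\
 & $w_i\propto i^{-\alpha}$,\ \ $\alpha>1$ & $n$\\
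(d) Power law & $w_i\propto(n-i+1)^s$,\ \ $s>0$ & $(n\ln n)/(s+1)$\\
(e) Geometric & $w_i=(1-\theta)\theta^{i-1}$ for $i<n$, & $n$\\
 & $w_n=\theta^{n-1}$,\ \ $0<\theta<1$ & \\ \hline
\end{tabular}
\end{center}

\begin{proof}
In cases (a)--(d) it is enough, by Theorem~\ref{T:conc}, to show that
$\mu/k_n\to1$.

\smallskip
(a) and (d). Let $w_i\propto(n-i+1)^s$ with $s\ge0$. For $1\le r<n$ and
$1\le j\le n-r$, the ratio $w_{r+j}/w_j=\bigl(1-\frac r{n-j+1}\bigr)^s$ is largest
at $j=1$. Therefore
\[
1-w_r^+=\sum_{j=1}^{n-r}w_{r+j}
\le\frac{w_{r+1}}{w_1}\sum_{j=1}^{n-r}w_j
\le\frac{w_{r+1}}{w_1}\le\frac{w_r^+}{rw_1}.
\]
Thus $1/w_r^+\le1+1/(rw_1)$, which also holds for $r=n$. Summing and
using~\eqref{mean},
\[
0\le\mu-\frac{H_n-1}{w_1}\le n-1.
\]
Since $1/w_1=\sum_{j=1}^n(j/n)^s\sim n/(s+1)$, we obtain $\mu\sim(n\ln n)/(s+1)$.

\smallskip
(b) and (c). Let $w_i\propto i^{-\alpha}$ with $\alpha>0$. Put
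$\beta:=\min(\alpha,1)$ and $A_r:=\sum_{i=1}^ri^{-\alpha}$, so that
$\mu=A_n\sum_{r=2}^n1/A_r$. We have $r^{1-\alpha}/A_r\to1-\beta$: for $\alpha<1$
this is the usual estimate $A_r\sim r^{1-\alpha}/(1-\alpha)$, for $\alpha=1$ the
denominator diverges, and for $\alpha>1$ the numerator tends to~$0$. Hence, as
$r\to\infty$,
\[
\frac r{A_r}-\frac{r-1}{A_{r-1}}
=\frac1{A_r}\left(1-\frac{(r-1)\,r^{-\alpha}}{A_{r-1}}\right)
\sim\frac{\beta}{A_r}.
\]
The positive series $\sum1/A_r$ diverges because $A_r\le r$, so this
equivalence may be summed over $2\le r\le n$. The result is
$n/A_n-1\sim\beta\mu/A_n$, with both sides tending to infinity. Thus
$\mu\sim n/\beta$.

\smallskip
(e) Here $w_r^+\ge1-\theta^r$, so the nonnegative variable $T-(n-1)$ has mean
\[
\sum_{r=2}^n\left(\frac1{w_r^+}-1\right)
\le\sum_{r\ge2}\frac{\theta^r}{1-\theta}=\frac{\theta^2}{(1-\theta)^2}.
\]
Markov's inequality gives $T/n\to1$ in probability. (For $\theta>1/2$ the
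weight $w_n$ is out of order. This is harmless: the formula for the law of
$T_{\rev}$ does not use the ordering, and sorting the weights can only
increase each~$w_r^+$. So the proof applies with either labeling.)
\end{proof}

\begin{remark}
In case~(e) we have $w_{n-1}+w_n\le\theta^{n-2}$. The last summand of $T_{\id}$
has law $\Geom(w_{n-1}+w_n)$, and by~(i) CFTP cannot stop before it draws $n-1$
or~$n$. So each of these two running times is at most~$t$ with probability at
most $t\,\theta^{n-2}$, whereas $\EE[T_{\rev}]=n+O(1)$. This is the exponential
speedup found in~\cite{DF}.
\end{remark}

\section{A by-product: coalescence into a set}\label{S:set}

Formula~\eqref{path} also yields the general results of~\cite{DF} for finite
chains, although we did not need them above. In the setting of
Section~\ref{S:ps}, let $S\subseteq\Xc$ be nonempty, draw $X_0$ from
$\pi(\cdot\mid S)$, and stop at the first time~$\tau$ at which
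$\phi_{V_\tau}(\Xc)\subseteq S$. Let $C_t$ be the set of words~$u$ of length~$t$
such that $\phi_u(\Xc)\subseteq S$ and no shorter prefix of~$u$ has this
property. Averaging~\eqref{path} over~$z$ and summing over $u\in C_t$ gives
\[
P(\tau=t,\ X_{-t}=x)=\pi(x)\cdot\frac1{\pi(S)}\sum_{u\in C_t}w(u).
\]
So if $\tau$ is almost surely finite, the output has law~$\pi$ and is independent
of~$\tau$. This is \cite[Theorem~5.1]{DF}.

For $S=\{z\}$ the procedure is FMMR itself, and $\sum_{u\in C_t}w(u)$ is the
probability that CFTP stops at time~$t$ with output~$z$. Summing over~$x$ then
gives the relation between the two running times in \cite[Theorem~2.3]{DF},
which goes back to \cite[Remark~6.9(c)]{FMMR}.

\begin{thebibliography}{9}

\bibitem{AD}
Aldous, D. and Diaconis, P. (1986).
Shuffling cards and stopping times.
{\em Amer. Math. Monthly\/} {\bf 93}, 333--348.

\bibitem{ABSTZ}
Ashlagi, I., Braverman, M., Saberi, A., Thomas, C., and Zhao, G. (2020).
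Tiered random matching markets: Rank is proportional to popularity.
arXiv:2009.05124.

\bibitem{Brown}
Brown, K.~S. (2000).
Semigroups, rings, and Markov chains.
{\em J. Theoret. Probab.\/} {\bf 13}, 871--938.

\bibitem{DF}
Dobrow, R.~P. and Fill, J.~A. (2002).
Speeding up the FMMR perfect sampling algorithm: A case study revisited.
arXiv:math/0205164.

\bibitem{F1}
Fill, J.~A. (1998).
An interruptible algorithm for perfect sampling via Markov chains.
{\em Ann. Appl. Probab.\/} {\bf 8}, 131--162.

\bibitem{F2}
Fill, J.~A. (1998).
The move-to-front rule: A case study for two perfect sampling algorithms.
{\em Probab. Engrg. Inform. Sci.\/} {\bf 12}, 283--302.

\bibitem{FMMR}
Fill, J.~A., Machida, M., Murdoch, D.~J., and Rosenthal, J.~S. (2000).
Extension of Fill's perfect rejection sampling algorithm to general chains.
{\em Random Structures Algorithms\/} {\bf 17}, 290--316. arXiv:math/0105252.

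\bibitem{Hen}
Hendricks, W.~J. (1972).
The stationary distribution of an interesting Markov chain.
{\em J. Appl. Probab.\/} {\bf 9}, 231--233.

\bibitem{PW}
Propp, J.~G. and Wilson, D.~B. (1996).
Exact sampling with coupled Markov chains and applications to statistical
mechanics.
{\em Random Structures Algorithms\/} {\bf 9}, 223--252.

\end{thebibliography}

\end{document}
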